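# Cutting Losses in a Dicey Situation: An Approximation Scheme for Ranked Handlers and Polynomially Bounded Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Destructive Object Handling (DOH) problem of Nithyanand, Toohill and Johnson, objects are assigned to handlers, and one failing object destroys everything on its handler. Known approximation guarantees concern the expected surviving value. When failures are rare, they say almost nothing about the expected loss.

We give a deterministic $(1+\epsilon)$-approximation of the minimum expected loss for any number of handlers, provided the handlers can be ranked by safety or split into a constant number of ranked chains. For fixed $\epsilon$, the running time is polynomial in the input length and in the ratio $R$ of the total value to the smallest value. Neither restriction can be removed unless $\mathsf P=\mathsf{NP}$. Without a ranking, the loss is hard to approximate within $n^{1-\epsilon}$, even for $n$ objects of equal value. With one chain and unrestricted $R$, it is hard to approximate within $2^{N^{1-\epsilon}}$ on inputs of length $N$. For the surviving value, we give a PTAS for a constant number of chains and arbitrary values. We also show that general DOH is strongly $\mathsf{NP}$-hard and has no PTAS unless $\mathsf P=\mathsf{NP}$, even with identical values.

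## 1 Introduction

Suppose a user must protect a few hundred accounts with a few dozen passwords of different strengths. A break-in at one site can expose every account that shares its password. Say the best grouping loses 0.01% of her assets in expectation. An algorithm that preserves 99% of the optimal surviving value may then lose a hundred times more than necessary. She needs a guarantee on the loss.

Nithyanand, Toohill and Johnson [1] modelled such questions as Destructive Object Handling. There are $n$ objects and $k$ handlers. Object $j$ has value $v_j>0$. On handler $i$ it fails with probability $1-p_{ij}$, independently of the other objects. All data are rational.

**Problem 1** (*Survival and loss*). For a partition $S_1,\dots,S_k$ of the objects, let $V_i=\sum_{j\in S_i}v_j$ and $P_i=\prod_{j\in S_i}p_{ij}$. The *survival problem* is to maximize $ES=\sum_iV_iP_i$. The *loss problem* is to minimize $EL=\sum_iV_i(1-P_i)$.

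The two problems have the same optimal allocations, whose values we write $ES^*$ and $EL^*$. Their approximability depends on two parameters.

**Definition 1.** A *chain* is a sequence of handlers in which $p_{ij}\ge p_{i'j}$ for all $j$ whenever $i$ is earlier than $i'$. The *width* $\omega$ is the least number of chains that partition the handlers. The *spread* is $R=\sum_jv_j/\min_jv_j$.

Within a chain the probabilities are otherwise arbitrary. Small width is natural in the applications proposed in [1].

*Passwords.* If a stronger password is never easier to recover from a breached site, all passwords form one chain.

*Quarantine.* Interchangeable rooms form one chain. If all patients count equally, then $R=n$.

*Unreliable clusters.* If the nodes of each hardware family can be ordered by wear, the width is at most the number of families.

| Handlers | Values | Survival | Loss |
|---|---|---|---|
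| Constant width | $R$ polynomial | PTAS (Thm. 3) | **PTAS (Thm. 4)** |
| Constant width | Arbitrary | PTAS (Thm. 3) | Hard within $2^{N^{1-\epsilon}}$ (Thm. 2) |
| Arbitrary | Identical | No PTAS (Thm. 1) | Hard within $n^{1-\epsilon}$ (Thm. 1) |

*Table 1. Summary of results. The number of handlers is part of the input, $N$ is the input length, and the negative entries assume $\mathsf P\ne\mathsf{NP}$.*

### 1.1 Contributions and Organization

The main result is Theorem 4, proved in Section 4. For fixed $\epsilon$ and $\omega$, the loss can be approximated within $1+\epsilon$ in time $(NR)^{O(1)}$. Section 2 shows that both the bound on the width and the dependence on $R$ are needed. It also answers three questions from [1]: DOH is strongly $\mathsf{NP}$-hard, it remains so with identical values, and it has no PTAS for general $k$ unless $\mathsf P=\mathsf{NP}$. Section 3 develops a rounding tool for chains and derives the PTAS for survival at constant width.

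### 1.2 Related Work

The paper [1] gives an FPTAS for survival with constant $k$, an $\Omega(1/k)$-approximation in general, and exact algorithms for special cases. Loss minimization for passwords is studied by Nithyanand and Johnson [2] and by Florêncio, Herley and van Oorschot [3]. Apart from exactly solvable cases, we know of no earlier approximation guarantee for the loss with unboundedly many handlers.

When objects may be discarded, the single-handler survival problem has an FPTAS [4]. With identical handlers it becomes welfare-maximizing pooled testing, for which Finster et al. [5] give constant-factor algorithms.

Ranked machines were studied for the makespan objective in [6], and approximation schemes for a constant number of machine types appear in [7]. Section 3 builds on the grouping and shifting methods of bin packing and multiple knapsack [8, 9], and on the rounding of Shmoys and Tardos [10]. The geometrically growing classes in Section 4 follow Fairstein et al. [11]. The knapsack schemes make room by discarding items, which a loss guarantee does not permit.

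We also use shifted cuts [12], a telescoping of costs reminiscent of minimum-latency algorithms [13], and linear programming over a recursion tree. The closest framework for the last of these is that of Bamas, Li and Rohwedder [14], whose general theorem violates packing constraints by a polynomial factor in polynomial time. Our tree has polynomial size and small rounding error because the information guessed at a node decays geometrically with its depth.

## 2 Complexity of the Survival and Loss Problems

**Theorem 1.** *Let all values be 1 and let the width be unrestricted.*

*(a) For some $\epsilon_0>0$, approximating $ES^*$ within $1-\epsilon_0$ is $\mathsf{NP}$-hard, even if all $p_{ij}\in\{0,\frac12,1\}$. In particular, DOH is strongly $\mathsf{NP}$-hard.*

*(b) For every $\epsilon>0$, approximating $EL^*$ within $n^{1-\epsilon}$ is $\mathsf{NP}$-hard.*

*Proof.* Take a 3-CNF formula with $m$ clauses and $m_0\le m$ variables, each occurring five times. For some $\gamma>0$, it is $\mathsf{NP}$-hard to distinguish satisfiable formulas from those in which every assignment violates at least $\gamma m$ clauses [15].

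Create a handler for each literal. Each variable has one object, with $p=1-q$ on its two literals. Each clause has $Q$ objects, with $p=1$ on its literals. All other $p_{ij}$ are 0. Given a satisfying assignment, put variable objects on false literals and clause objects on true literals. The loss is $qm_0$.

Conversely, take any allocation. Call a variable *dumped* if its object is on neither of its literals. Set dumped variables arbitrarily, and set every other variable so that its object is on the false literal. If a violated clause has no dumped variable, each of its objects is lost with probability at least $q$.

For (a), let $q=\frac12$ and $Q=1$. In a negative instance, an allocation with $d$ dumped variables has
$$ES\le m+\frac{m_0}2-\frac d2-\frac{\max(0,\gamma m-5d)}2\le m+\frac{m_0}2-\frac{\gamma m}{10}.$$
A satisfiable instance attains $m+m_0/2$.

For (b), let $q=1/Q$ and $Q=(2m)^c$. An unsatisfiable formula forces $EL\ge1$, through either a dumped variable or a violated clause. A satisfiable one has $EL^*\le m_0/Q$. Since $n\le(2m)^{c+1}$, the gap exceeds $n^{(c-1)/(c+1)}$. Take $c$ large. ∎

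The next reduction covers points by intervals of prescribed lengths, as in the hardness proof for graph burning [16].

**Theorem 2.** *For every $\epsilon>0$, approximating $EL^*$ within $2^{N^{1-\epsilon}}$ is $\mathsf{NP}$-hard when values are written in binary. This holds even if $1-p_{ij}$ is a handler factor times an object factor, so that $\omega=1$.*

*Proof.* Take a 3-Partition instance $x_1,\dots,x_{3m}$ in unary, with sum $mX$ and $X/4<x_i<X/2$ [17]. Create an object for each integer $y$ in the $m$ runs $\{2gX+1,\dots,2gX+X\}$, $0\le g<m$. Create a handler for each $x_i$. For an integer $Q\ge2$, set
$$v_y=Q^y,\qquad 1-p_{iy}=Q^{1-x_i}\,Q^{-y}.$$

Let $y$ and $y'$ be the least and greatest objects on handler $i$. Its loss lies between $Q^{y'-y+1-x_i}$ and four times that amount. So the loss is at most 4 if $y'-y<x_i$, and at least $Q$ otherwise.

A 3-partition therefore gives $EL\le12m$. Conversely, if $EL<Q$, each handler $i$ holds at most $x_i$ objects, all from one run. There are $\sum_ix_i$ objects, so it holds exactly $x_i$, and the runs define a 3-partition.

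The input length is at most $M\log_2Q$, where $M\ge12m$ is polynomial in $m$ and $X$. Taking $\log_2Q=M^c$ for a large constant $c$ gives the stated gap. ∎

## 3 Boundable Approximations for Survival

From now on, fix $\omega$ and $\epsilon\le1/20$, with $1/\epsilon$ an integer. The notation $O(\epsilon)$ hides an absolute constant, which is removed by rescaling $\epsilon$. All other hidden constants may depend on $\epsilon$ and $\omega$.

Compute a partition into $\omega$ chains by bipartite matching. A *bundle* is a nonempty set of objects on one handler. Moving a bundle to an empty earlier handler of its chain never hurts.

The *hazard* of $j$ on $i$ is $w_{ij}=-\ln p_{ij}$. Whenever we approximate hazards by rationals, we take running maxima along each chain. This preserves both the error bounds and the ranking.

### 3.1 Patterns and Spare Handlers

A *pattern* $\kappa$ belongs to one chain and consists of *compartments* $c$, each with a quota $r_c$. On a handler $i$ of that chain, $c$ either rejects object $j$ or accepts it with a size $s_{icj}\ge0$ and a cost $a_{icj}$. An object accepted on $i$ must be accepted on all earlier handlers, with no greater size or cost.

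A *slot compartment* has unit sizes and an integer quota. A *fill compartment* has sizes at most $\epsilon$. A bundle *fits* $\kappa$ if it can be distributed among the compartments within their quotas. It *nearly fits* if fill quotas may be exceeded by $\epsilon$.

A *plan* on a set $A$ of handlers selects some of them as *anchors* and gives each anchor a pattern. Some anchors, at most one per pattern, are marked as *spares*. The handlers that are not anchors are *free*.

The linear constraints of a plan use variables $x_{i\kappa}\ge0$, and $y_{icj}$ for accepted objects:

- An anchor that is not a spare has $x_{i\kappa}=1$ for its pattern and $0$ for all others. A spare has all $x_{i\kappa}=0$.
- A free handler has $\sum_\kappa x_{i\kappa}\le1$, and $x_{i\kappa}=0$ unless $\kappa$ has a spare earlier than $i$.
- Every compartment $c$ of $\kappa$ satisfies
$$0\le y_{icj}\le x_{i\kappa},\qquad \sum_js_{icj}y_{icj}\le r_cx_{i\kappa}.\tag{1}$$

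Variables forced to zero by the first two rules are omitted.

**Lemma 1.** *Given $(x,y)$ satisfying these constraints, we can in polynomial time give each handler at most one pattern and relocate the fractional objects so that all quotas hold. Each fraction keeps its compartment and goes to the same or an earlier handler. Anchors keep their patterns, and a free handler receives only a pattern that has an earlier spare.*

*Proof.* For each $\kappa$, lay intervals of lengths $x_{i\kappa}$ end to end, taking the free handlers in chain order. Cut the result into unit pieces, the last of which may be short. Divide each handler's contents among the pieces in proportion to their overlap with its interval. By (1), each piece respects the quotas of $\kappa$.

Over all patterns, a full piece has total overlap 1 and a handler has total overlap at most 1. By Hall's theorem, the full pieces can be matched to distinct handlers that overlap them. Give each matched handler the pattern of its piece.

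Move the contents of the first piece of $\kappa$ to its spare. Move the contents of each later piece to the handler matched to the preceding piece. No fraction moves to a later handler, so no size increases. ∎

**Lemma 2** (Shmoys and Tardos [10]). *Let objects be assigned fractionally to bins, with $\sum_cy_{cj}=1$, sizes $s_{cj}\ge0$ and arbitrary rational costs. In polynomial time one can find an integral assignment within the support of $y$ and of no greater cost. Bin $c$ receives at most $\lceil\sum_jy_{cj}\rceil$ objects, of total size at most $\sum_js_{cj}y_{cj}+\max\{s_{cj}:y_{cj}>0\}$.*

Applied after Lemma 1, with the compartments as bins, this produces bundles that nearly fit their patterns.

### 3.2 A PTAS for Constant Width

**Theorem 3.** *For fixed $\epsilon$ and $\omega$, an allocation with $ES\ge(1-\epsilon)ES^*$ can be found in deterministic polynomial time.*

*Proof.* If $k\le1/\epsilon$, use the FPTAS for constant $k$ from [1], keeping zero as a separate cell in its state trimming. Otherwise guess the handler that contributes least to the optimum and reserve it for discarded objects. This costs at most $\epsilon ES^*$.

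*Simplifying the bundles.* Replace each remaining bundle by an inclusion-minimal subset of maximum surviving value $E$. For any split of this subset into two nonempty parts,
$$E=(V'P')P''+(V''P'')P',\qquad V'P'<E,\quad V''P''<E.$$
Hence $P'+P''>1$, an observation also used in [5].

If some member has $p_{ij}\le\epsilon$, the identity shows that this object alone retains $(1-\epsilon)E$, and we keep only it. Otherwise the subset has $P\ge\epsilon/4$. Indeed, if $P<\epsilon/4$, the shortest prefix with $P'\le\frac12$ has $P'>\epsilon/2$, which forces $P''<\frac12$.

*Patterns.* Round finite hazards up to rationals with additive error at most $\epsilon/n$. Let $H=\lceil\ln(4/\epsilon)\rceil+1$. Each chain has a singleton pattern, with one slot and cost $-v_jp_{ij}$. Its other patterns have:

- for each multiple $g\in(\epsilon,H]$ of $\epsilon^2/H$, a slot compartment of quota $r_g$ accepting hazards at most $g$;
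- a fill compartment accepting hazards at most $\epsilon$, with hazards as sizes, whose quota $r_0$ is a multiple of $\epsilon$.

We require $\widehat W=r_0+\sum_ggr_g\le H+1$. Object $j$ costs $-v_je^{-\widehat W}$, with the exponential rounded down to a rational within a factor $1-\epsilon$. There are $O(1)$ patterns.

A bundle of true hazard $W\le\ln(4/\epsilon)$ fits a pattern with $\widehat W\le W+3\epsilon$. A nearly fitting bundle has true hazard at most $\widehat W+\epsilon$. So passing between surviving value and negated cost loses a factor $1-O(\epsilon)$ in each direction.

*The plan.* If a pattern has at most $1/\epsilon$ users, make them all anchors. Otherwise make its earliest $1/\epsilon$ users anchors, and empty the least profitable of these to obtain a spare. This loses at most an $\epsilon$ fraction of the negated cost and uses $O(1)$ anchors.

Enumerate the $k^{O(1)}$ such plans. For each, minimize the cost subject to its constraints, assigning every object fully to compartments or to a discard bin of cost zero. Round by Lemmas 1 and 2, and return the best allocation found. ∎

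## 4 Boundable Approximations for Loss

The loss problem brings two difficulties. No object can be discarded cheaply. Also, patterns must record the scale of a bundle's value, so there are $\Theta(\log R)$ of them, and enumerating plans takes superpolynomial time.

We free handlers by merging bundles of similar value. We then cut the scales into blocks small enough for enumeration. Adjacent blocks share a price vector with a short description, which lets us search all blocks in one linear program.

### 4.1 Tariffs, Merging and Classes

Scale the values so that $\min_jv_j=1$. Keep only the first $n$ handlers of each chain. Logarithms below are binary. Set
$$D=\max\{\lceil\log R\rceil+1,\ D_0\},$$
where $D_0$ is a sufficiently large constant.

A bundle of value $V$ and total hazard $W$ loses $V\phi(W)$, where $\phi(W)=1-e^{-W}$ is concave and subadditive. Cap each hazard at $1/\epsilon$, then round it up to a rational within a factor $1+\epsilon$. Every bundle's loss changes by a factor in $[1-\epsilon,1+\epsilon]$.

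Fix a set of $O(1)$ *lines* $(\alpha,\beta)$, with nonnegative rational coefficients, such that for all $W\ge0$
$$\phi(W)\le\min_{(\alpha,\beta)}(\alpha+\beta W)\le(1+\epsilon)\phi(W).$$
Since $\phi(W)\ge W/(1+W)$, the line $(0,1)$ serves for $W\le\epsilon$ and $(1,0)$ serves for $W\ge1/\epsilon$. In between, take tangents on a fine grid and round their coefficients up.

A *capacity* is a power of $1+\epsilon$ in $[1,2^{2D}]$. A *tariff* $\tau=(\alpha,\beta,C)$ is a line together with a capacity. Its *charge* for object $j$ on handler $i$ is
$$a_{i\tau j}=\alpha v_j+\beta Cw_{ij}.$$
Two facts follow directly.

- **(T1)** A bundle of value at most $\lambda C$, where $\lambda\ge1$, loses at most $\lambda$ times its total charge.
- **(T2)** With the least capacity that is at least its value, and the best line, a bundle's total charge is at most $(1+\epsilon)^2$ times its loss.

A pattern now specifies a chain, a tariff, and the following compartments:

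- for each multiple $g\in(\epsilon,1]$ of $\epsilon^2$, a slot compartment of quota $r_g$ accepting $v_j\le gC$;
- a fill compartment accepting $v_j\le\epsilon C$, with sizes $v_j/C$, whose quota $r_0$ is a multiple of $\epsilon$.

We require $r_0+\sum_ggr_g\le1+2\epsilon$, and the costs are the charges. Every bundle of value at most $C$ fits some pattern with the given tariff. A nearly fitting bundle has value at most $(1+3\epsilon)C$. There are $\nu=O(1)$ patterns per chain and capacity, and $\Pi$ patterns in all, where $D\le\Pi=O(D)$.

Write $t^+=\max(t,0)$.

**Lemma 3.** *Let $m'\ge4D$ be an integer. Any $m$ bundles on one chain can be merged in polynomial time into at most $m'$ bundles, each placed on the earliest handler among its parts. Their total loss grows by a factor of at most $1+24(m/m'-1)^+$.*

*Proof.* Sort the bundles into at most $D$ groups according to $\lfloor\log V\rfloor$. A union of at most $g$ bundles from one group has at most $2g$ times the value of any of its parts. By subadditivity of $\phi$, its loss is at most $2g$ times the sum of their losses.

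Let $t=m/m'-1>0$. If $t\le\frac14$, form at least $(m-D)/2\ge3m'/8$ disjoint pairs within groups, and merge the $tm'$ pairs of least loss. These carry at most an $8t/3$ fraction of the loss, so the factor is at most $1+8t$.

If $t>\frac14$, merge within groups in batches of at most $g=\lceil2m/m'\rceil$. At most $m/g+D\le m'$ bundles remain, and $2g\le4t+6\le1+24t$. ∎

Let $K=\Pi/\epsilon^2$. Cut each chain into consecutive segments $G_0,G_1,\dots$, where
$$|G_0|=K,\qquad |G_r|=\lceil\epsilon K(1+\epsilon)^{r-1}\rceil\quad(r\ge1).$$
The last segment may be incomplete. Members of the segments $G_0$ are *top handlers*. A complete segment $G_r$ with $r\ge1$ is a *class*. Replace all members of a class by copies of its last member, and delete any incomplete segment with $r\ge1$.

An allocation for the new instance is at least as good in the old one. Conversely, the optimum grows by a factor of only $1+O(\epsilon)$. To see this, use Lemma 3 to merge the bundles on $G_0\cup G_1$ into at most $K$ bundles, and slide them in order onto $G_0$. For $r\ge1$, merge the bundles on $G_{r+1}$ into at most $|G_r|$ bundles and move them to $G_r$. Each application has $m/m'\le1+2\epsilon$.

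We work with the new instance and call its minimum loss $OPT$. It has $O(D)$ top handlers and $L=O(D)$ classes. Class $\ell$ has size $k_\ell\ge\Pi/\epsilon$. For a handler $i$, let $k_i$ be the size of its class, or 1 if it is a top handler. Then
$$\sum_i1/k_i=O(D).\tag{2}$$

### 4.2 A Structured Allocation

Set
$$\Delta=\lceil D/\log D\rceil,\qquad B=\lceil3D/\Delta\rceil+1=O(\log D),\qquad \eta=\epsilon/B.$$
For a *shift* $\theta\in\{0,\dots,\Delta-1\}$, let $T_b=2^{(b-1)\Delta-\theta}$. Handler $i$ with capacity $C$ lies in *block* $b$ if $T_b\le k_iC<T_{b+1}$. As $1\le k_iC\le2^{3D}$, only blocks $1,\dots,B$ occur.

**Lemma 4.** *There are a shift, a plan on the top handlers, and an allocation with a fitting pattern for each bundle, such that:*

*(a) the total charge $\Lambda^*$ is at most $(1+O(\epsilon))OPT$;*

*(b) the allocation satisfies the constraints of the plan;*

*(c) each block contains $O(\Delta)$ anchors;*

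*(d) for every $b$, the objects in blocks below $b$ have total value at most $\eta T_b$.*

*Proof.* Start with an optimal allocation and give each bundle its least sufficient capacity. Nonempty top handlers with the same chain and capacity form a *cohort*.

If a cohort has at most $2\nu/\epsilon$ members, make them all anchors. Otherwise make its earliest $2\nu/\epsilon$ members anchors, pair these off, and merge the $\nu$ pairs of least loss. The $\nu$ emptied handlers become spares and keep the cohort's capacity. They are earlier than all free members of the cohort. The loss grows by a factor of at most $1+3\epsilon$.

Give all bundles tariffs as in (T2). Merging raised capacities by a factor of at most 3. Hence every range $[C,2C]$ contains the capacities of $O(1)$ anchors.

Next we clear a gap below each $T_b$. Let $\Gamma=\lceil\frac12\log D\rceil$. For each nonempty or spare handler, let $\rho_i=k_iC_i$, and let $b_i$ be the largest $b$ with $T_b\le2^\Gamma\rho_i$. If $T_{b_i}>\rho_i$, raise $C_i$ to the least capacity with $k_iC_i\ge T_{b_i}$. This multiplies the capacity and the charges by at most $2^{\Gamma+1}$, so capacities stay below $2^{2D}$. In either case, handler $i$ now lies in block $b_i$.

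Choose $\theta$ uniformly. Then
$$d_i=\log T_{b_i+1}-\lfloor\log\rho_i\rfloor-\Gamma$$
is uniform on $\{1,\dots,\Delta\}$, and $C_i$ is raised exactly when $d_i>\Delta-\Gamma$. The expected relative increase in total charge is therefore at most
$$2^{\Gamma+1}\Gamma/\Delta=O(\log^2D/\sqrt D).$$

Let $U_b$ be the total value in blocks below $b$. Since $V_i\le\rho_i/k_i$,
$$\sum_b\frac{U_b}{T_b}\le\sum_i\frac{2V_i}{T_{b_i+1}}\le\sum_i\frac{2^{2-\Gamma-d_i}}{k_i}.$$
By (2), the expectation of this sum is $O(2^{-\Gamma}D/\Delta)=O(\log D/\sqrt D)$.

For $D_0$ large, the two expectations are below $\epsilon/3$ and $\eta/3$ respectively. Markov's inequality gives a shift that satisfies both (a) and (d).

Choose a fitting pattern for each bundle. The spares and free members of a cohort still share one capacity. Give its $\nu$ spares the $\nu$ patterns of that chain and capacity. If a pattern now has several spares, keep the earliest and leave the others free and empty. This gives (b).

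Before raising, the anchors of block $b$ had capacities in $[2^{-\Gamma}T_b,T_{b+1})$. There are $O(\Delta+\Gamma)=O(\Delta)$ of them, which gives (c). ∎

Call this the *reference allocation*. We guess its shift, and a power of two $\Lambda$ with $\Lambda^*\le\Lambda\le2\Lambda^*$. Charges have polynomial bit length, so there are polynomially many candidates. The case $\Lambda^*=0$ is treated in the proof of Theorem 4.

### 4.3 One Linear Program per Block

A *layout* consists of disjoint sets $A_1,\dots,A_B$ of top handlers, and a plan on each $A_b$ whose patterns have capacities in $[T_b,T_{b+1})$.

Given a layout, let $\sigma^b_j$ be the least charge of $j$ at an anchor in a block $b'\ge b$, under that anchor's tariff. This minimum ignores whether the anchor accepts $j$. Let $\psi^b_j$ be the least charge of $j$ over all classes $\ell$ and tariffs with $v_j\le C$ and $k_\ell C\ge T_b$. Empty minima are $\infty$. Define the *prices*
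$$\pi^1_j=0,\qquad \pi^b_j=\min(\sigma^b_j,\psi^b_j)\quad(b\ge2).$$
They are nondecreasing in $b$, and $\pi^{B+1}_j=\infty$.

The *program of block $b$* contains the constraints of the plan on $A_b$. For each class $\ell$ and each pattern $\kappa$ of its chain that puts it in block $b$, the program also has a variable $x_{\ell\kappa}\in[0,k_\ell]$ and variables $y_{\ell cj}$ satisfying (1).

Every block decides about every object. It divides one unit of object $j$ among three *verdicts*, each with a *fee*:

| Verdict | Condition | Fee |
|---|---|---|
| *up* | $\pi^{b+1}_j<\infty$ | $\pi^{b+1}_j-\pi^b_j$ |
| *here* | placed by one of the block's $y$-variables | its charge minus $\pi^b_j$ |
| *down* | $v_j\le\eta T_b$ | $0$ |

The total value sent down may not exceed $\eta T_b$. Nothing can go down in block 1 or up in block $B$.

All fees are finite and nonnegative. For anchors and classes this follows from the definition of $\pi^b$. For a free handler it holds because an earlier spare has the same tariff. The program depends on the rest of the layout only through $\sigma^b$ and $\sigma^{b+1}$.

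The *signature* of a solution is the vector $z=(f,u_1,\dots,u_L,e_1,\dots,e_L)$, where $f$ is the total fee and
$$u_\ell=\frac1{k_\ell}\sum_\kappa x_{\ell\kappa},\qquad e_\ell=\frac D\Lambda\sum_{c,j}a_{\ell cj}y_{\ell cj}.$$

The reference allocation gives a layout and a solution to every block program. An object held in block $b$ goes up in lower blocks, stays here in block $b$, and goes down in higher blocks. This is feasible by Lemma 4(b) and (d), and the object's fees telescope to its charge. The sum of the reference signatures therefore satisfies $f=\Lambda^*$ and
$$u_\ell\le1\ \text{ for all }\ell,\qquad \sum_\ell e_\ell\le D.\tag{3}$$

The next lemma is a converse. It does not require the blocks to agree about any object.

**Lemma 5.** *Take any layout and any solutions of its block programs, with signatures summing to $(f,u,e)$. In polynomial time we can find an allocation of loss at most $(1+O(\epsilon))F$, where*
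$$F=f+\frac{48\Lambda}D\sum_\ell(u_\ell-1)^+e_\ell.$$

*Proof.* *Rounding each block.* Apply Lemma 1 to the top handlers. Fees do not increase, and they remain nonnegative because each free handler used has an earlier spare with its tariff. For each class and pattern, open $\lceil x_{\ell\kappa}\rceil$ virtual handlers and spread the contents evenly over them.

Now apply Lemma 2, treating up and down as two more bins, with the values as sizes in the down bin. Use the fees as costs, adding $48(u_\ell-1)^+$ times the charge for a placement in class $\ell$. The total cost over all blocks is at most $F$. Each object now has one verdict per block, all bundles nearly fit, and block $b$ sends down a value of at most $2\eta T_b$.

*Reconciling the blocks.* For object $j$, let $b$ be the first block whose verdict is not up. Its fees in earlier blocks sum to $\pi^b_j<\infty$.

If the verdict is here, keep that placement. If it is down, call $j$ a *stray* and send it to the anchor, or the class and tariff, that attains $\pi^b_j$. In both cases its charge equals its fees in blocks $1,\dots,b$. Delete $j$ from all later blocks.

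Let $E_\ell$ be the total charge of the non-strays in class $\ell$. The deleted costs were nonnegative, so
$$\text{total charge}+48\sum_\ell(u_\ell-1)^+E_\ell\le F.\tag{4}$$

*Housing the strays.* An anchor of capacity $C$ receives strays only from blocks with $T_b\le C$. Their total value is at most $4\eta C$. Thus every top handler holds at most $1+7\epsilon$ times its capacity.

A stray sent from block $b$ to class $\ell$ uses a capacity $C\ge T_b/k_\ell$, and it has $v_j\le C$. The ratios $v_j/C$ of all strays in class $\ell$ therefore sum to at most $2\eta Bk_\ell=2\epsilon k_\ell$. Pack them by first fit, separately for each tariff. This uses at most $4\epsilon k_\ell+\Pi\le5\epsilon k_\ell$ handlers of the class.

*Removing virtual handlers.* Each pair $(\ell,\kappa)$ belongs to one block. So the non-strays of class $\ell$ form $m\le u_\ell k_\ell+\Pi\le(u_\ell+\epsilon)k_\ell$ bundles. There remain $m'\ge(1-5\epsilon)k_\ell\ge4D$ real handlers, and
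$$(m/m'-1)^+\le2(u_\ell-1)^++12\epsilon.$$
Lemma 3 merges these bundles onto the real handlers and multiplies their loss by at most $1+48(u_\ell-1)^++288\epsilon$. Before this merging, (T1) bounds the loss of every bundle by $1+7\epsilon$ times its charge. Inequality (4) completes the proof. ∎

### 4.4 Searching All Layouts

It remains to choose a layout and block solutions with small $F$. We represent the choices by a recursion tree of size $2^{O(D)}$.

**The tree.** Let $A^*_b$ be the set of nonempty or spare top handlers in block $b$ of the reference allocation. Let $(f^b,u^b,e^b)$ be that block's signature. Guess the integers
$$\mu_b=\Delta+|A_b^*|+\Big\lceil\sum_\ell(u^b_\ell+e^b_\ell)\Big\rceil.$$
By (3), their sum $\mu$ is $O(D)$, so there are $2^{O(\log^2D)}$ guesses. For an interval $I$ of blocks, put $\mu(I)=\sum_{b\in I}\mu_b$.

The root is the interval $[1,B]$, and single blocks are leaves. The children of a longer interval are a weighted median block and the nonempty intervals on either side of it. Each side has at most half the weight. Thus a node $I$ at depth $h$ satisfies
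$$\mu(I)\le2^{1-h}\mu.\tag{5}$$

**Price vectors.** For a set $A$ of top handlers, consider the pairs $(i,\tau)$ with $i\in A$ that lie in blocks of $I$. Let $\mathcal S(I,A)$ be the set of all coordinatewise minima of the vectors $(a_{i\tau j})_j$, taken over sets of such pairs. The ranking keeps this family small.

**Lemma 6.** *If $|A|\le\mu(I)$, then $\mathcal S(I,A)$ has $2^{O(\mu(I))}$ members and can be listed in time $2^{O(\mu(I))}N^{O(1)}$.*

*Proof.* Fix a chain and a line. A pair is redundant if another pair in the set has a handler no later and a capacity no larger. Among the remaining pairs, the handlers are distinct and the capacities strictly decrease along the chain. These pairs are therefore determined by their set of handlers and their set of capacities. There are $|A|$ handlers and $O(\Delta|I|)=O(\mu(I))$ capacities to choose from, and there are $O(1)$ chains and lines. ∎

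**Boxes.** Let $\delta=\epsilon^2D/(D+L)=\Omega(1)$ and $\delta_h=\frac\delta3(\frac23)^h$, so that $\sum_{h\ge0}\delta_h=\delta$. Index the $2L$ signature coordinates other than $f$ by $t$. A *box at depth $h$* imposes
$$m_t\delta_h\le z_t\le(m_t+1)\delta_h\quad\text{for all }t,$$
where the $m_t$ are nonnegative integers with $\sum_tm_t\delta_h\le2^{1-h}\mu$.

Here $\sum_tm_t=O(D(3/4)^h)$. We also have
$$\binom{a+b}a=\sum_i\binom ai\binom bi\le\sum_i\frac{(ab)^i}{(i!)^2}\le e^{2\sqrt{ab}}.$$
So the number of boxes at depth $h$ is at most
$$\exp\big(O(D(3/4)^{h/2})\big).\tag{6}$$

**States.** A *state* at node $I=[b,b']$ consists of a set $A$ of at most $\mu(I)$ top handlers, two vectors $\sigma^-$ and $\sigma^+$, and a box at the node's depth. The vectors stand for $\sigma^b$ and $\sigma^{b'+1}$. At the root we require $\sigma^+=\infty$ and $\sigma^-\in\mathcal S(I,A)$. There are $2^{O(D)}$ root states.

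Each state has a list of *options* and a polytope $Z$ of signatures, defined from the leaves upward.

- At a leaf $b$, an option is a plan on $A$ whose patterns lie in block $b$ and whose number of anchors obeys Lemma 4(c). We require $\sigma^-$ to equal the coordinatewise minimum of $\sigma^+$ and the anchors' charge vectors. The option *offers* the signatures of all solutions of the resulting block program.
- At an inner node, an option assigns states to the children. Their handler sets are disjoint subsets of $A$, and their boxes are arbitrary. The two outer boundaries inherit $\sigma^-$ and $\sigma^+$. Adjacent children share a boundary vector of the form $\min(\sigma^+,\xi)$ with $\xi\in\mathcal S(I,A)$. The option offers the Minkowski sum of the children's polytopes.

In both cases, $Z$ is the convex hull of all offered points that lie in the state's box.

For the right guesses, the sum of the reference signatures lies in the polytope of some root state. Indeed, give each node $I$ the set $\bigcup_{b\in I}A_b^*$, the true boundary vectors, and a box containing the sum of its blocks' signatures. Such a box exists by (5).

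Conversely, choosing options from the root down always produces a layout. The handler sets at the leaves are disjoint. Starting from $\sigma^{B+1}=\infty$, the leaf requirement shows inductively that the boundary vectors are the true vectors $\sigma^b$ of this layout.

**Lemma 7.** *Each root polytope is the projection of a linear program that can be constructed in time $2^{O(D)}N^{O(1)}$. A feasible point of this program exhibits the convex combinations at all levels.*

*Proof.* A leaf state has $D^{O(\Delta)}=2^{O(D)}$ options. An inner option distributes $A$ in at most $4^{|A|}$ ways, and it chooses at most two boundary vectors and three boxes. By (5), (6) and Lemma 6, an inner state at depth $h$ has $\exp(O(D(3/4)^{h/2}))$ options. These exponents form a geometric series, and the depth is $O(\log D)$. The fully unfolded recursion therefore has $2^{O(D)}$ nodes.

Minkowski sums and intersections with boxes are expressed directly by linear constraints. For convex hulls we use Balas's formulation [18]. It replaces the system $M_ox_o\le c_o$ of option $o$ by $M_ox_o\le\lambda_oc_o$, with $\lambda_o\ge0$ and $\sum_o\lambda_o=1$, and adds up the projections. All variables are bounded, so $\lambda_o=0$ forces $x_o=0$. The resulting program has size polynomial in $N$ and in the size of the unfolded recursion. ∎

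**Lemma 8.** *Given a point $\bar z$ of a root polytope and rational weights $\lambda_t\ge0$, we can find, in time polynomial in the size of these data and of the program, a layout and block solutions whose total signature $z$ satisfies*
$$f+\sum_t\lambda_t(z_t-\bar z_t)^2\le\bar f+\delta\sum_t\lambda_t\bar z_t.$$

*Proof.* Maintain a list of *pending* points, each in the polytope of a state, and a list of finished block solutions. Let $z$ be the sum of all their signatures. Initially only $\bar z$ is pending. Writing $h(\zeta)$ for the depth of a pending point $\zeta$, define
$$\Psi=f+\sum_t\lambda_t(z_t-\bar z_t)^2+\sum_{\zeta\text{ pending}}\Big(\sum_{h\ge h(\zeta)}\delta_h\Big)\sum_t\lambda_t\zeta_t.$$

Take a pending point $\zeta$ at depth $h$. Its convex combination defines a random offered point $\hat\zeta$ with mean $\zeta$. Replace $\zeta$ by the children's points that sum to $\hat\zeta$, or by the corresponding block solution at a leaf.

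The box confines $\hat\zeta_t$ to an interval $[a,a+\delta_h]$ with $a\ge0$. Hence
$$\operatorname{Var}\hat\zeta_t\le\mathbb E(\hat\zeta_t-a)^2\le\delta_h\zeta_t.$$
In expectation, the first term of $\Psi$ is unchanged. The second grows by at most $\delta_h\sum_t\lambda_t\zeta_t$, and the third falls by at least that amount. Some outcome therefore does not increase $\Psi$. Choose it, and repeat until nothing is pending. The final and initial values of $\Psi$ are the two sides of the claim. ∎

### 4.5 The Approximation Scheme

> **Algorithm 1: Minimizing the expected loss**
>
> 1. Round the hazards, and form the patterns and classes of Section 4.1.
> 2. For every guess of $\theta$, $\Lambda$ and $\mu_1,\dots,\mu_B$, and every root state:
>    - Find $\bar z\in Z$ minimizing $\bar f$ subject to (3). Skip the guess if there is none.
>    - Apply Lemma 8, with weight $\frac{48\Lambda}D(\bar e_\ell/\epsilon+1)$ on $u_\ell$ and weight $\frac{48\Lambda}D$ on $e_\ell$.
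>    - Build an allocation by Lemma 5.
> 3. Return the allocation with least loss in the original instance.

**Theorem 4.** *For every fixed $\epsilon>0$ and $\omega$, a deterministic algorithm finds an allocation with $EL\le(1+\epsilon)EL^*$ in any DOH instance of width at most $\omega$. Its running time is $(NR)^{O(1)}$, where the exponent depends only on $\epsilon$ and $\omega$.*

*Proof.* Algorithm 1 makes $2^{O(D)}N^{O(1)}$ guesses. By Lemmas 5, 7 and 8, each takes time $2^{O(D)}N^{O(1)}$. Since $2^D=O(R)$, the time bound follows.

For the right guess, the reference signature is feasible, so $\bar f\le\Lambda^*$. Because $\bar u_\ell\le1$,
$$\begin{aligned}(u_\ell-1)^+e_\ell&\le|u_\ell-\bar u_\ell|\,\bar e_\ell+|u_\ell-\bar u_\ell|\,|e_\ell-\bar e_\ell|\\&\le\epsilon\bar e_\ell+(\bar e_\ell/\epsilon+1)(u_\ell-\bar u_\ell)^2+(e_\ell-\bar e_\ell)^2.\end{aligned}$$
Sum over $\ell$, and apply Lemma 8 and (3). With $\delta=\epsilon^2D/(D+L)$, this gives
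$$F\le\bar f+\frac{48\Lambda}D\Big(\epsilon D+\delta\Big(\frac D\epsilon+L+D\Big)\Big)\le\Lambda^*+144\epsilon\Lambda.$$

If $\Lambda^*>0$, then $\Lambda\le2\Lambda^*$, and Lemmas 4 and 5 give a loss of at most $(1+O(\epsilon))OPT$. Undoing the changes of Section 4.1 costs another factor $1+O(\epsilon)$.

Every positive loss is at least $2^{-N^{O(1)}}$. To cover $\Lambda^*=0$, include among the guesses one $\Lambda$ smaller than this bound by a suitable constant factor. The same estimate then forces zero loss. Rescaling $\epsilon$ completes the proof. ∎

**Corollary 1.** *For fixed $\epsilon$, constant width and polynomially bounded spread, one can find in polynomial time an allocation whose $ES$ and $EL$ are both within $\epsilon\min(ES^*,EL^*)$ of optimal. This includes every instance of constant width with identical values.*

*Proof.* The sum $ES+EL$ is the same for all allocations. Return the better of the allocations from Theorems 3 and 4. Identical values give $R=n$. ∎

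## 5 Conclusions and Future Work

The minimum expected loss in DOH has a PTAS when the handlers form a constant number of chains and the spread is polynomial. If either condition is dropped, no constant factor is achievable unless $\mathsf P=\mathsf{NP}$. For a PTAS on the surviving value, constant width suffices.

The exponents in our schemes are large, and we do not know whether they can be made independent of $\epsilon$. Theorem 2 uses many distinct handlers, so it leaves room for a loss PTAS with unrestricted spread and a constant number of handler types. The optimal approximation ratio for survival with arbitrary handlers also remains open.
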